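\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[cm]{fullpage}
\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{ppt}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\dv}{div}

\title{Null controllability of quasilinear parabolic equations\\ with logarithmically degenerate diffusion: a sharp criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study the null controllability of $\partial_ty-\dv(F(|\nabla y|)\nabla y)=\chi_\omega v$ when the diffusion $F$ vanishes with the gradient. Let $F$ be bounded and nondecreasing, with natural bounds on two derivatives and a regular logarithmic behavior at zero. In every dimension and for every non-dense control region, we prove that all small data can be steered to zero if and only if
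\[
\int_0^{1/2}\frac{ds}{sF(s)\log^2s}<\infty .
\]
If the integral diverges, no datum which is nonzero outside $\overline\omega$ can be steered to zero, whatever the time and the size of the control. The same negative result holds for the parabolic $p$-Laplacian with $2<p<p_0(N)$, where $p_0(N)>2$ is not explicit, and with every $p>2$ in dimension one. It follows from a local backward uniqueness theorem for sign-changing solutions.
\end{abstract}

\section{Introduction}

We consider the control system
\begin{equation}\label{eq:0}
\left\{\begin{array}{ll}
\partial_ty-\dv\big(F(|\nabla y|)\nabla y\big)=\chi_\omega v&\text{in }Q_T=(0,T)\times\Omega\\
y=0&\text{on }(0,T)\times\partial\Omega\\
y(0)=y^0&\text{in }\Omega.
\end{array}\right.
\end{equation}
Here $\Omega\subset\mathbb R^N$ is a smooth bounded connected open set, $\chi_\omega$ is the indicator function of a nonempty open set $\omega\subset\Omega$, $y^0\in L^2(\Omega)$ and $v\in L^2(Q_T)$. We assume \ref{A1} below, together with either \ref{A2} or \ref{A3}.
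\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $F\in C^2(0,\infty)$ is positive, and $0\le sF'(s)\le\kappa F(s)$ and $s^2|F''(s)|\le\kappa F(s)$ for some $\kappa$ and all $s>0$.
\item\label{A2} (Logarithmic degeneracy.) $|\log s|\,sF'(s)/F(s)$ has a finite limit $\gamma$ as $s\to0$.
\item\label{A3} (Power degeneracy.) $sF'(s)/F(s)$ has a limit $p-2>0$ as $s\to0$.
\end{enumerate}
Under \ref{A1} the operator is the subdifferential of a convex functional. Thus \eqref{eq:0} has a unique solution $y\in C([0,T];L^2(\Omega))$ with $F(|\nabla y|)|\nabla y|^2\in L^1(Q_T)$. The datum $y^0$ is \emph{null controllable in time $T$} if $y(T)=0$ for some $v$.

Every datum is null controllable for the heat equation \cite{FI,LR}. For smooth nondegenerate quasilinear equations, small regular data are null controllable. We refer to \cite{LZ} for coefficients depending on the state and to \cite{FLTM} for coefficients depending on the gradient. C\^indea and Lacour \cite{CL} addressed the global problem for \eqref{eq:0} and for the $p$-Laplacian, $F(s)=s^{p-2}$. Their exact controllability statements rest on extinction in finite time, which occurs for $p<2$ (see Remark~\ref{rem:fast}). For $p>2$ they state only an approximate result. This leaves the following question: how fast may the diffusion vanish at the state that one wants to reach?

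The question cannot be settled by linearizing at zero, since no diffusion is left. Finite speed of propagation does not settle it either, because the speed increases with the size of the control. Persistence of positivity is an obstruction for nonnegative solutions, but null controls of parabolic equations oscillate. In the related case of the one-dimensional porous medium equation, null controllability was obtained in \cite{CDDM} with the help of a source acting on the whole interval. We know of no earlier criterion for localized controls of arbitrary size and sign. Our main result gives one, in terms of
\[
\mathcal I(F)=\int_0^{1/2}\frac{ds}{sF(s)\log^2s}.
\]

\begin{thm}\label{thm:main}
Let $F$ be bounded and satisfy \ref{A1} and \ref{A2}.
\begin{enumerate}[label=(\alph*)]
\item Assume $\mathcal I(F)<\infty$. For every $T>0$, all sufficiently small $y^0\in L^2(\Omega)$ are null controllable in time $T$. Every $y^0\in L^2(\Omega)$ is null controllable in some time. If moreover $s(F(\infty)-F(s))$ is bounded, then every $y^0\in L^2(\Omega)$ is null controllable in every time $T>0$.
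\item Assume $\mathcal I(F)=\infty$. If $y^0$ is null controllable in some time, then $y^0=0$ in $\Omega\setminus\overline\omega$.
\end{enumerate}
\end{thm}

Part (b) is a consequence of a local property. For a bounded open set $\mathcal O$, a \emph{weak solution} of
\begin{equation}\label{eq:free}
\partial_tu-\dv\big(F(|\nabla u|)\nabla u\big)=0
\end{equation}
in $(0,T)\times\mathcal O$ is a distributional solution with $u\in C([0,T];L^2(\mathcal O))$ and $F(|\nabla u|)|\nabla u|^2\in L^1((0,T)\times\mathcal O)$. No boundary condition and no sign condition is imposed.

\begin{thm}\label{thm:bu}
There is $p_0=p_0(N)>2$ with the following property. Let $F$ satisfy \ref{A1} and one of the conditions
\begin{enumerate}[label=(\roman*)]
\item \ref{A2} holds and $\mathcal I(F)=\infty$;
\item \ref{A3} holds with $p<p_0$;
\item $N=1$ and $F(s)=s^{p-2}$ with $p>2$.
\end{enumerate}
If $u$ is a weak solution of \eqref{eq:free} in $(0,T)\times\mathcal O$ and $u(T)=0$ in $\mathcal O$, then $u=0$ in $[0,T]\times\mathcal O$.
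\end{thm}

In other words, the support of a solution never shrinks, even if the solution changes sign. This is false for the heat equation without boundary conditions, precisely because that equation is null controllable. Theorem~\ref{thm:bu} also rules out controls acting on the whole boundary. We record two immediate consequences.

\begin{coro}
Let $F(s)=\log^{-\gamma}(e+1/s)$ with $\gamma>0$. If $\gamma<1$, every $y^0\in L^2(\Omega)$ is null controllable in every time. If $\gamma\ge1$, a datum which does not vanish identically in $\Omega\setminus\overline\omega$ is not null controllable in any time.
\end{coro}

\begin{coro}\label{coro:p}
Let $2<p<p_0(N)$, or let $N=1$ and $p>2$. For the parabolic $p$-Laplacian, a datum which does not vanish identically in $\Omega\setminus\overline\omega$ is not null controllable in any time.
\end{coro}

The criterion differs from the classical condition $\int_0F(s)\,ds/s<\infty$ for finite speed of propagation (see \cite{Pe}, applied to $\partial_xy$ in dimension one). For $F(s)=1/\log(e+1/s)$ the speed is infinite, and yet null controllability fails.

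Both halves of Theorem~\ref{thm:main} rest on one idea. Suppose that $|\nabla y|\lesssim e^{-\Phi}$, where $\Phi$ is a Carleman weight. Where $|\nabla y|$ is comparable to $e^{-\Phi}$, the coefficient $F(|\nabla y|)$ is close to the known function $F(e^{-\Phi})$. Where $|\nabla y|$ is much smaller, its contribution to the weighted norms is negligible. So the weight itself supplies the coefficient of the linear equation. For the positive result we insert this coefficient in a fixed point argument. For the negative result we slide the barrier $e^{-\Phi}$ until it touches $|\nabla u|$, and we exclude the contact by a Carleman estimate. The barrier grows in time according to $r'=Mr^2F(e^{-r})$, and this equation has global solutions exactly when $\mathcal I(F)=\infty$.

Several tools come from elsewhere. The commutator computations are those of H\"ormander \cite{Ho} and of Fursikov and Imanuvilov \cite{FI}. Weights which stay bounded at the initial time were used in \cite{BEG}. Weights fitted to the solution go back to Wolff, see \cite{KT}. The iteration in time follows \cite{LR}, and case (iii) uses Sturm's method of counting zeros \cite{Ma}. No result of \cite{CL} is used.

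We write $\|\cdot\|$ for the norm of $L^2(\Omega)$, $\|\cdot\|_q$ for the $L^q$ norm in space and time, and $D=(\partial_t,\nabla)$. We set
\begin{equation}\label{eq:f}
f(r)=F(e^{-r}),\qquad \ell(r)=-\frac{f'(r)}{f(r)}\ge0,\qquad\text{so that}\qquad\mathcal I(F)=\int_{\log2}^\infty\frac{dr}{r^2f(r)}.
\end{equation}
Then \ref{A2} reads $r\ell(r)\to\gamma$ and \ref{A3} reads $\ell(r)\to p-2$, as $r\to\infty$.

Section~\ref{sec:lin} contains the linear estimates. Theorem~\ref{thm:main}(a) is proved in Section~\ref{sec:pos}. Theorem~\ref{thm:bu} is proved in Section~\ref{sec:neg}; with $\mathcal O=\Omega\setminus\overline\omega$ it gives Theorem~\ref{thm:main}(b).

\section{Weighted estimates for the linear equation}\label{sec:lin}

On a smooth cylinder $[t_1,t_2]\times\overline{\mathcal O}$, let $\Phi\in C^2$ and $b\in C^1$, with $1/2\le b\le2$. Set
\begin{gather*}
P=\partial_t-\dv(b\nabla\,\cdot\,),\qquad P^*=-\partial_t-\dv(b\nabla\,\cdot\,),\\
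B=2b\nabla\Phi,\qquad K=|\nabla\Phi|^2+b^{-1}\partial_t\Phi,\qquad V=\partial_t+B\cdot\nabla,\qquad S=-\Delta-K.
\end{gather*}
A direct computation gives
\begin{equation}\label{eq:conj}
e^\Phi P(e^{-\Phi}w)=bSw+Vw+E_+,\qquad e^{-\Phi}P^*(e^\Phi w)=bSw-Vw+E_-,
\end{equation}
where $|E_\pm|\le(2|\Delta\Phi|+|\nabla b||\nabla\Phi|)|w|+|\nabla b||\nabla w|$. Moreover,
\begin{equation}\label{eq:square}
\iint b^{-1}|bSw\pm Vw|^2\ge\frac12\|Sw\|_2^2\pm2\iint Vw\,Sw .
\end{equation}
Suppose that $\partial_tw,\nabla^2w\in L^2$ and that $w=0$ on the lateral boundary $\Sigma$, whose outer normal is $\mathbf n$. Integration by parts gives
\begin{align}
2\iint Vw\,Sw={}&\iint\Big(2\nabla B(\nabla w,\nabla w)+(VK)w^2-(\dv B)(|\nabla w|^2-Kw^2)\Big)\nonumber\\
&+\Big[\int(|\nabla w|^2-Kw^2)\Big]_{t_1}^{t_2}-\iint_\Sigma(B\cdot\mathbf n)|\nabla w|^2\label{eq:comm}
\end{align}
and, for every $c\in C^1$,
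\begin{equation}\label{eq:char}
\iint c\,(|\nabla w|^2-Kw^2)=\iint(c\,w\,Sw-w\nabla c\cdot\nabla w).
\end{equation}

\subsection{Controls with a prescribed exponential profile}

Let $q=2+2/N$.

\begin{ppt}\label{ppt:control}
There are positive constants $T_0,A,\varepsilon_0,\tau_0,C$, a constant $C_0\ge1$ and a function $\Theta\in C^2([0,T_0]\times\overline\Omega)$, depending only on $\Omega$ and $\omega$, such that
\[
\Theta(0,\cdot)\le0,\qquad\Theta(T_0,\cdot)\ge1,\qquad|\Theta|\le A,
\]
and the following holds. Let $\tau\ge\tau_0$, $T=T_0/\tau$ and $\Phi(t,x)=\tau\Theta(\tau t,x)$. Let $b\in C^1(\overline{Q_T})$ satisfy
\begin{equation}\label{eq:b}
|b-1|+|\nabla b|+\tau^{-1}|\partial_tb|\le\varepsilon_0 .
\end{equation}
Then there is a bounded linear map $(y^0,G)\mapsto v$, from $L^2(\Omega)\times L^2(Q_T)^N$ to $L^2(Q_T)$, such that the solution of the Dirichlet problem $Py=\chi_\omega v+\dv G$, $y(0)=y^0$, satisfies
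\begin{gather}
\sup_t\|e^\Phi y\|+\tau\|e^\Phi y\|_2+\|e^\Phi\nabla y\|_2+\tau^{-1/2}\|e^\Phi v\|_2\le C\mathcal D,\label{eq:L2}\\
\|e^\Phi\nabla y\|_q\le C_0\|e^\Phi G\|_q+C\tau(\mathcal D+\|y^0\|_{H^1}).\label{eq:Lq}
\end{gather}
Here $\mathcal D=\|y^0\|+\tau^{1/2}\|e^\Phi G\|_2$, and in \eqref{eq:Lq} we assume $y^0\in H^1_0(\Omega)$ and $G\in L^q$.
\end{ppt}

\begin{proof}
By \cite[Lemma 1.1]{FI} there is a smooth function $\eta_0$, positive in $\Omega$ and zero on $\partial\Omega$, without critical points in $\overline\Omega\setminus\omega$. Put $\alpha=-e^{\lambda\eta_0}$ and $a=(1+\max|\nabla^2\eta_0|)\lambda e^{\lambda\eta_0}$. We fix $\lambda\ge1$ so large that
\begin{equation}\label{eq:alpha}
-4\nabla^2\alpha(\nabla\alpha,\nabla\alpha)-5a(|\nabla\alpha|^2+2)\ge2\quad\text{in }\overline\Omega\setminus\omega.
\end{equation}
This is possible because the left side equals $e^{3\lambda\eta_0}(4\lambda^4|\nabla\eta_0|^4+O(\lambda^3))$. Note that $a\ge1$ and $\nabla^2\alpha\le aI$. Next choose $T_0$ large and $\mu\in C^2([0,T_0])$ with
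\[
\mu(0)=0,\quad\mu'(0)=-2(1+\max|\nabla\alpha|^2),\quad\mu'\le1,\quad\mu''\le1,\quad\mu(T_0)\ge1+\max|\alpha|.
\]
We take $\Theta(t,x)=\mu(t)+\alpha(x)$ and require $\tau_0\ge T_0$. Then $K\le\tau^2(|\nabla\alpha|^2+2)$, $K(0,\cdot)\le-\tau^2$, $B\cdot\mathbf n\ge0$, and
\[
\nabla B=2\tau\nabla^2\alpha+O(\varepsilon_0\tau),\qquad VK=\tau^3\big(\mu''+4\nabla^2\alpha(\nabla\alpha,\nabla\alpha)\big)+O(\varepsilon_0\tau^3).
\]

Let $X$ be the space of $\psi\in H^1(0,T;L^2)\cap L^2(0,T;H^2\cap H_0^1)$ with $\psi(T)=0$. Let $\psi\in X$ and $w=e^{-\Phi}\psi$. We have
\[
-4\nabla^2\alpha(\nabla w,\nabla w)\ge|\nabla w|^2-5a(|\nabla w|^2-Kw^2)-5aKw^2 .
\]
For small $\varepsilon_0$, \eqref{eq:comm} and \eqref{eq:alpha} therefore give
\[
-2\iint Vw\,Sw\ge\tau^2\|w(0)\|^2+\frac\tau2\|\nabla w\|_2^2+\frac{\tau^3}2\|w\|_2^2-C\tau^3\|\chi_\omega w\|_2^2+\tau\iint(2\Delta\alpha-5a)(|\nabla w|^2-Kw^2).
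\]
By \eqref{eq:char}, the last term is at most $\frac12\|Sw\|_2^2+C(\tau^2\|w\|_2^2+\|\nabla w\|_2^2)$ in absolute value. Also $|E_-|\le C(\tau|w|+|\nabla w|)$. For large $\tau$, we deduce from \eqref{eq:conj} and \eqref{eq:square} that
\[
\tau^2\|(e^{-\Phi}\psi)(0)\|^2+\tau\|e^{-\Phi}\nabla\psi\|_2^2\le C\big(\|e^{-\Phi}P^*\psi\|_2^2+\tau^3\|\chi_\omega e^{-\Phi}\psi\|_2^2\big)=:C|\psi|_X^2.
\]

Hence the linear form $\psi\mapsto\int y^0\psi(0)-\iint G\cdot\nabla\psi$ is bounded by $C\tau^{-1}\mathcal D|\psi|_X$. The Riesz theorem provides $(y,v)$, linear in $(y^0,G)$, with $\|e^\Phi y\|_2+\tau^{-3/2}\|e^\Phi v\|_2\le C\tau^{-1}\mathcal D$ and
\[
\iint yP^*\psi=\int y^0\psi(0)+\iint\chi_\omega v\psi-\iint G\cdot\nabla\psi\qquad(\psi\in X).
\]
Since $P^*X=L^2(Q_T)$, $y$ is the solution of the Dirichlet problem. Testing its equation with $e^{2\Phi}y$ gives the remaining bounds in \eqref{eq:L2}.

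Finally, $z=e^\Phi y$ solves $Pz=\dv(e^\Phi G)+H$, with $\|H\|_2\le C\tau\mathcal D$ by \eqref{eq:L2}. Since $q\le2(N+2)/N$ and $T\le1$, maximal regularity for the Dirichlet heat equation gives
\[
\|\nabla z\|_q\le C_0\big(\|e^\Phi G\|_q+\|H\|_2+\|z(0)\|_{H^1}\big)
\]
when $b=1$. A Neumann series extends this to $|b-1|\le\varepsilon_0$, after doubling $C_0$. Moreover $\|z\|_q\le C\mathcal D$, by \eqref{eq:L2} and the embedding $L^\infty L^2\cap L^2H^1_0\subset L^q$. As $e^\Phi\nabla y=\nabla z-z\nabla\Phi$, we obtain \eqref{eq:Lq}.
\end{proof}

\subsection{A local Carleman estimate with a coefficient tied to the weight}

Let $\delta,h>0$, let $R=h^{-2/3}$, and let $\mathcal B_R$ be the ball of radius $R$ centered at the origin of $\mathbb R^{1+N}$. Given $\phi\in C^2(\overline{\mathcal B_R})$, write $D\phi(0)=\xi=(m,n)\in\mathbb R\times\mathbb R^N$. We call $\phi$ a \emph{$(\delta,h)$-weight} if $\phi(0)=0$, $m\ge0$, $m+|n|^2=1$, and there is a number $\sigma\in[0,3h]$ such that
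\begin{gather}
|D^2\phi-\sigma\,\xi\otimes\xi|\le\delta h\quad\text{in }\mathcal B_R,\label{eq:w1}\\
\sigma\ge\tfrac23h\qquad\text{or}\qquad|n|^2\le\tfrac1{10}.\label{eq:w2}
\end{gather}
In this case $3/4\le|\xi|^2\le1$ and, for $\delta\le1$, $D\phi=\xi+O(h^{1/3})$ in $\mathcal B_R$.

\begin{ppt}\label{ppt:carleman}
There are $\delta\in(0,1)$ and $h_0,C>0$, depending only on $N$, such that the following holds for $h\le h_0$. Let $\phi$ be a $(\delta,h)$-weight, and let $b\in C^1(\overline{\mathcal B_R})$ satisfy $b(0)=1$ and $|Db+h\xi|\le2\delta h$. Then every $\psi$ with compact support in $\mathcal B_R$ and $\psi,\nabla\psi,P\psi\in L^2$ satisfies
\[
h\big(\|e^\phi\psi\|_2^2+\|e^\phi\nabla\psi\|_2^2\big)\le C\|e^\phi P\psi\|_2^2 .
\]
\end{ppt}

\begin{proof}
By parabolic regularity, $\partial_t\psi,\nabla^2\psi\in L^2$. Take $\Phi=\phi$ and $w=e^\phi\psi$, and assume $h^{1/3}\le\delta$. Then $b=1+O(\delta)$ and $K=1+O(\delta)$. Up to errors $O(\delta h)$,
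\[
\nabla B=2(\sigma-h)\,n\otimes n,\qquad DK=(2\sigma|n|^2+\sigma m+hm)\,\xi,\qquad VK=\sigma(1+|n|^2)^2+h(1-|n|^4).
\]
By \eqref{eq:char}, $\|\nabla w\|_2^2=(1+O(\delta))\|w\|_2^2+\iint wSw$. Using $(n\cdot\nabla w)^2\le|n|^2|\nabla w|^2$ in \eqref{eq:comm}, we find
\[
2\iint Vw\,Sw\ge J\|w\|_2^2-Ch\|Sw\|_2\|w\|_2-C\delta h\|w\|_2^2,
\]
where
\[
J=\sigma(1+|n|^2)^2+h(1-|n|^4)-4|n|^2(h-\sigma)_+ .
\]
If $\sigma\ge\frac23h$, then $J\ge\frac23h\big((1+|n|^2)^2-2|n|^2\big)\ge\frac23h$. If $|n|^2\le\frac1{10}$, then $J\ge\frac12h$. For small $\delta$ and $h$, \eqref{eq:square} thus yields
\[
\iint b^{-1}|bSw+Vw|^2\ge\frac14\|Sw\|_2^2+\frac h4\|w\|_2^2\ge ch\big(\|w\|_2^2+\|\nabla w\|_2^2\big).
\]
Since $|E_+|\le Ch(|w|+|\nabla w|)$, the result follows from \eqref{eq:conj}.
\end{proof}

\section{Controllability of the quasilinear equation}\label{sec:pos}

In this section $F$ is bounded, \ref{A1} and \ref{A2} hold, and $\mathcal I(F)<\infty$. As $f$ is nonincreasing, \eqref{eq:f} gives $1/f(r)\le\mathcal I(F)\,r$ for $r\ge1$.

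\begin{lem}\label{lem:step}
There are $c,C>0$ such that the following holds for all large $r$. If $\|y^0\|\le e^{-r}$, there are a time $T_r\le C/(rf(r))$ and a control with $\|v\|_2\le e^{-r/2}$ such that $\|y(T_r)\|\le e^{-(1+c)r}$.
\end{lem}

\begin{proof}
\emph{Step 1: rescaling and truncation.} The function $Y(t)=e^ry(t/f(r))$ solves \eqref{eq:0} with $F$ replaced by $\widetilde F(s)=F(e^{-r}s)/f(r)$ and with a rescaled control. We have $\widetilde F\le Cr$, and $\widetilde F\ge1$ on $[1,\infty)$. We first use no control. By the energy identity there is a time in $(0,1/r)$ at which $\|Y\|\le1$ and $\|Y\|_{H^1_0}\le r$. We take it as the new origin of time and call this state $Y^0$.

Let $0<\beta\le1/2$. Let $\widehat F$ be the continuous function which equals $\widetilde F$ on $[e^{-\beta r},e^{\beta r}]$ and is constant on each side of this interval. Since $\ell\le C/r$ on $[r/2,\infty)$,
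\begin{equation}\label{eq:osc}
|\widehat F(s)-\widehat F(s')|\le C_1\min\big(\beta,\;r^{-1}|\log(s/s')|\big),
\end{equation}
with $C_1$ independent of $\beta$ and $r$. Fix $\beta$ with $C_1\beta\le1/(8C_0)$.

We use Proposition~\ref{ppt:control} with $\tau=\varepsilon r$ and $b=\widetilde F(e^{-\Phi})$. If $A\varepsilon\le\beta$, then $b=\widehat F(e^{-\Phi})$ and the left side of \eqref{eq:b} is $O(\varepsilon)$. We fix $\varepsilon>0$ so small that \eqref{eq:b} holds and
\begin{equation}\label{eq:eps}
(3A+3)\varepsilon\le\beta/N.
\end{equation}

\emph{Step 2: fixed point.} Consider the closed bounded convex subset of $L^2(Q_T)^N$
\[
\mathcal K=\big\{G:\ \|e^\Phi G\|_2\le r^{-1/2},\ \|e^\Phi G\|_q\le r^3\big\}.
\]
For $G\in\mathcal K$, let $Y_G$ and $v_G$ be the state and the control associated with $(Y^0,G)$. Define
\[
\mathcal T(G)=\big(\widehat F(|\nabla Y_G|)-b\big)\nabla Y_G,\qquad W=e^\Phi|\nabla Y_G|.
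\]
By \eqref{eq:L2} and \eqref{eq:Lq}, $\|W\|_2\le C$ and $\|W\|_q\le C_0r^3+Cr^2\le2C_0r^3$. By \eqref{eq:osc},
\[
e^\Phi|\mathcal T(G)|\le C_1W\min(\beta,r^{-1}|\log W|).
\]
Therefore $\|e^\Phi\mathcal T(G)\|_q\le r^3$. Separating the sets $\{W\le1\}$, $\{0<\log W\le r^{1/4}\}$ and $\{\log W>r^{1/4}\}$, we also get
\[
\|e^\Phi\mathcal T(G)\|_2\le Cr^{-1}+Cr^{-3/4}\|W\|_2+e^{-r^{1/4}/N}\|W\|_q^{q/2}\le r^{-1/2}
\]
for large $r$. Thus $\mathcal T(\mathcal K)\subset\mathcal K$.

Write $Y_G=Y_1+Y_2$, where $Y_1$ solves the Dirichlet problem $PY_1=\dv G$, $Y_1(0)=0$. In the unweighted $L^2$ norm, the linear map $G\mapsto\nabla Y_1$ has norm at most $2$. The affine map $G\mapsto v_G\mapsto\nabla Y_2$ is compact, by the Aubin--Lions lemma and the energy identity. By \eqref{eq:osc}, the map $\xi\mapsto(\widehat F(|\xi|)-b)\xi$ has Lipschitz constant at most $C_1\beta+C_1/r\le1/4$. Hence $\mathcal T$ is continuous and multiplies the Kuratowski measure of noncompactness by at most $1/2$. Darbo's theorem \cite{Da} states that such a self-map of a closed bounded convex set has a fixed point $G$.

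Then $\widehat Y=Y_G$ solves \eqref{eq:0} with the coefficient $\widehat F$ and the control $v_G$, and
\begin{equation}\label{eq:hat}
\|\widehat Y(T)\|\le Ce^{-\tau},\qquad\|v_G\|_2+\|\nabla\widehat Y\|_2\le Cre^{A\tau},\qquad\|\nabla\widehat Y\|_q\le Cr^3e^{A\tau}.
\end{equation}

\emph{Step 3: removing the truncation.} Let $Y$ be the solution with coefficient $\widetilde F$, datum $Y^0$ and control $v_G$. The energy identity gives $\|\nabla Y\|_2\le Cre^{A\tau}$. The residual $\mathcal R=(\widetilde F-\widehat F)(|\nabla\widehat Y|)\nabla\widehat Y$ vanishes where $e^{-\beta r}\le|\nabla\widehat Y|\le e^{\beta r}$. Hence
\[
|\mathcal R|\le2e^{-\beta r}+Cre^{-\beta r/N}|\nabla\widehat Y|^{q/2},\qquad\|\mathcal R\|_2\le Cr^7e^{2A\tau-\beta r/N}.
\]
Since $\xi\mapsto\widetilde F(|\xi|)\xi$ is monotone, \eqref{eq:eps} gives
\[
\|Y(T)-\widehat Y(T)\|^2\le2\|\mathcal R\|_2\|\nabla Y-\nabla\widehat Y\|_2\le Cr^8e^{-3\tau}.
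\]
Thus $\|Y(T)\|\le e^{-\varepsilon r/2}$ for large $r$. In the original variables the elapsed time is at most $(1+T_0/\varepsilon)/(rf(r))$. The control has norm $e^{-r}f(r)^{1/2}\|v_G\|_2$, which is at most $e^{-r/2}$ by \eqref{eq:eps} and \eqref{eq:hat}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $\|y^0\|\le e^{-r_0}$, and apply Lemma~\ref{lem:step} successively with $r_j=(1+c)^jr_0$. The total time $T'$ satisfies
\[
T'\le\sum_j\frac C{r_jf(r_j)}\le C'\int_{r_0}^\infty\frac{dr}{r^2f(r)},
\]
so $T'\le T$ when $r_0$ is large. The concatenated control is in $L^2$, and $y(T')=0$ by continuity. We take $v=0$ after $T'$.

Without control, $\frac12\frac d{dt}\|y\|^2\le-F(s)(\|\nabla y\|^2-s^2|\Omega|)$ for every $s>0$. Hence $\|y(t)\|\to0$, which proves the second assertion.

Finally, suppose that $s(F(\infty)-F(s))\le L$. Let $v$ be a null control in time $t_1$ for $\partial_tz-F(\infty)\Delta z=\chi_\omega v$, $z(0)=y^0$ \cite{FI,LR}, and use it in \eqref{eq:0}. Then $y-z$ solves a heat equation whose source is the divergence of a field bounded by $L$. Hence $\|y(t_1)\|^2\le L^2|\Omega|t_1/F(\infty)$. For small $t_1$, the state $y(t_1)$ is null controllable in time $T/2$.
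\end{proof}

\section{Lack of controllability}\label{sec:neg}

Let $\mathcal Q_\rho=(-\rho,\rho)\times B_\rho$. We use two interior regularity results for \eqref{eq:free} under \ref{A1}. They follow from the gradient bound of Diening, Scharle and Schwarzacher \cite{DSS} and the H\"older estimate of Lieberman \cite{Li}. For the $p$-Laplacian see also \cite{DB}.
\begin{enumerate}[label=(R\arabic*)]
\item\label{R1} The spatial gradient of a weak solution is continuous.
\item\label{R2} Suppose that $F(1)=1$ and $sF'\le F$ on $(0,e^2]$. If $u$ is a weak solution in $\mathcal Q_1$ with $|\nabla u|\le e^2$ and $|\nabla u(0)|=1$, then $\iint_{\mathcal Q_1}|\nabla u|^2\ge c(N)>0$.
\end{enumerate}

\subsection{The gradient cannot touch the barrier}

From now on $\delta$ is the constant of Proposition~\ref{ppt:carleman}.

\begin{lem}\label{lem:contact}
There is $h_1=h_1(N)>0$ such that the following holds for $h\le h_1$. Let $\phi$ be a $(\delta,h)$-weight. Let $\widetilde F$ satisfy \ref{A1}, $\widetilde F(1)=1$, $s\widetilde F'\le\widetilde F$ on $(0,e^2]$, and
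\begin{equation}\label{eq:Ft}
\big|s\widetilde F'(s)/\widetilde F(s)-h\big|\le\delta h\qquad\text{for }|\log s|\le3R.
\end{equation}
If $U$ solves \eqref{eq:free} with the coefficient $\widetilde F$ in $\mathcal B_R$ and $|\nabla U|\le e^{-\phi}$, then $|\nabla U(0)|<1$.
\end{lem}

\begin{proof}
Suppose that $|\nabla U(0)|=1$. All constants below depend only on $N$. We have $|\phi|\le2R$. By \eqref{eq:Ft}, the function $b=\widetilde F(e^{-\phi})$ satisfies the assumptions of Proposition~\ref{ppt:carleman} when $h$ is small.

We first bound $U$. Let $\overline U$ be its convolution in $x$ with a fixed mollifier supported in $B_1$. The equation and the gradient bound give $|D\overline U|+|U-\overline U|\le Ce^{-\phi}$ in $\mathcal B_{R-1}$. Let $z_1=R\xi/(2|\xi|)$. Along the segment from any point of $\mathcal Q_{R/8}$ to $z_1$, the function $\phi$ increases with slope at least $1/8$. After subtracting the constant $\overline U(z_1)$, we thus have $|U|\le Ce^{-\phi}$ in $\mathcal Q_{R/8}$. Together with \ref{R2}, this gives
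\begin{equation}\label{eq:I}
c\le I(\rho):=\iint_{\mathcal Q_\rho}e^{2\phi}(U^2+|\nabla U|^2)\le CR^{N+1}\qquad(1\le\rho\le R/8).
\end{equation}

Next, $PU=\dv G$ with $G=(\widetilde F(|\nabla U|)-b)\nabla U$. Put $W=e^\phi|\nabla U|\le1$. If $\log W\ge-h^{-1/4}$, then \eqref{eq:Ft} gives $e^\phi|G|\le Ch^{3/4}W$. Otherwise $e^\phi|G|\le2\exp(-h^{-1/4})$. By the lower bound in \eqref{eq:I},
\begin{equation}\label{eq:G}
\iint_{\mathcal Q_\rho}e^{2\phi}|G|^2\le Ch^{3/2}I(\rho)\qquad(1\le\rho\le R/8).
\end{equation}

Let $L=h^{-3/5}$ and $1\le\rho\le R/8-L$. Solve $PZ+C_2Z=\dv G$ in $\mathcal Q_{\rho+L}$ with zero initial and lateral data. If the constant $C_2$ is large, testing with $e^{2\phi}Z$ gives $\|e^\phi Z\|_2+\|e^\phi\nabla Z\|_2\le C\|e^\phi G\|_2$ on this cylinder. Note that $P(U-Z)=C_2Z$. Let $\chi$ be a cutoff supported in $\mathcal Q_{\rho+L}$ and equal to $1$ on $\mathcal Q_\rho$, with first and second derivatives $O(1/L)$. Proposition~\ref{ppt:carleman} for $\psi=\chi(U-Z)$, together with \eqref{eq:G}, gives
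\[
hI(\rho)\le C(h^{3/2}+L^{-2})\,I(\rho+L).
\]
Hence $I(\rho+L)\ge2I(\rho)$ for small $h$. We can iterate this at least $h^{-1/15}/10$ times, which contradicts \eqref{eq:I} for small $h$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bu} in cases (i) and (ii)}

In the next statement it is essential that the smallness condition does not depend on the length of the cylinder.

\begin{ppt}\label{ppt:small}
There is $p_0(N)>2$ such that, in cases (i) and (ii), the following holds for some $r_*$ depending only on $N$ and $F$. Let $u$ solve \eqref{eq:free} in $(t_1,\infty)\times B_1$, with $\nabla u$ continuous up to the boundary and $|\nabla u|\le e^{-2r_*}$. If $u=0$ for $t\ge t_2$, then $u=0$.
\end{ppt}

\begin{proof}
In case (i) we have $\gamma\ge1$, since $\gamma<1$ implies $\mathcal I(F)<\infty$. In case (ii) we set $\gamma=\infty$. We shall choose a large $\lambda$ and a small $p_0-2$, depending only on $N$, and then a large $r_*$. The number $M\ge\lambda^2$ is arbitrary, and $\nu\in(0,1]$ is chosen last. The symbol $o(1)$ refers to $r_*\to\infty$ and is uniform in $M$ and $\nu$.

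\emph{Step 1: the barrier.} Let $\theta=\max(0,\frac34-\frac1\gamma)$ and, for $r>0$,
\[
g(r)=r\left(\frac{f(r_*)+\nu}{f(r)+\nu}\right)^{\theta},\qquad\sigma(r)=\frac{g'(r)}{g(r)}=\frac1r+\theta\,\ell(r)\frac{f(r)}{f(r)+\nu}.
\]
Let $H'=g(H)$, $H(0)=r_*$. Since $g(r)/r$ lies between two positive constants, $H$ is an increasing bijection from $\mathbb R$ onto $(0,\infty)$. Since $g(r)\ge r$ for $r\ge r_*$, we have $H(\eta)\ge r_*e^\eta$ for $\eta\ge0$.

Put $\Gamma(r)=rf(r)$, and define $\zeta$ by $\zeta(0)=0$ and
\[
\zeta'=M\quad\text{if }\gamma>1,\qquad\qquad\zeta'=M\,\Gamma(r_*e^\zeta)\quad\text{if }\gamma=1.
\]
In the second case $\zeta$ is defined on all of $\mathbb R$ because $\mathcal I(F)=\infty$. In that case also $r\Gamma'(r)/\Gamma(r)=1-r\ell(r)\to0$. So in both cases $|\zeta''|\le o(1)\,\zeta'^2$ on $[0,\infty)$, and $\zeta(t)\to\infty$ as $M\to\infty$ for each $t>0$.

With $d(x)=1-|x|^2$ and $s\in[t_1,t_2]$, set
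\[
\eta_s(t,x)=\zeta(t-s)+\lambda\log d(x),\qquad\Phi_s=H(\eta_s).
\]
The function $\Phi_s$ extends continuously by $0$ to $|x|=1$. We claim that, for a suitable $\nu$,
\begin{equation}\label{eq:claim}
|\nabla u|\le e^{-\Phi_{t_1}}.
\end{equation}
Letting $M\to\infty$ then gives $\nabla u=0$. Hence $\partial_tu=0$ and $u=0$.

The maximum of $e^{\Phi_s}|\nabla u|$ on $[t_1,t_2]\times\overline{B_1}$ is continuous in $s$, and it is less than $1$ for $s=t_2$. If \eqref{eq:claim} fails, there are $s$ and a point $(t_0,x_0)$, with $t_0<t_2$, such that $|\nabla u|\le e^{-\Phi_s}$ everywhere, with equality at $(t_0,x_0)$. We drop the index $s$, and use the index $0$ for values at this point. Then $r_0:=\Phi(t_0,x_0)\ge2r_*$. Put
\[
f_0=f(r_0),\qquad g_0=g(r_0),\qquad h=\ell(r_0),\qquad R=h^{-2/3}.
\]
For large $r_*$ we have $g_0\ge r_0\ge1/(2h)$. Moreover $h=o(1)$ in case (i), and $h=p-2+o(1)$ in case (ii). So $h$ is as small as we wish.

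\emph{Step 2: rescaling at the contact point.} Let $k^2=g_0^2|\nabla\eta|_0^2+g_0\zeta_0'/f_0$. We have
\begin{equation}\label{eq:k}
k^2\ge\frac{\lambda^2g_0r_0}{4d_0^2}.
\end{equation}
Indeed, if $|x_0|\ge1/2$, then $|\nabla\eta|_0\ge\lambda/d_0$. If $|x_0|\le1/2$, then $d_0\ge3/4$, and it suffices to see that $\zeta_0'\ge M\Gamma(r_0)/2$. For $\gamma>1$ this holds because $\Gamma\to0$. For $\gamma=1$ it holds because $r_0\le r_*e^{\zeta_0}\le(4/3)^\lambda r_0$ and $r\Gamma'/\Gamma\to0$.

Introduce variables $(t',x')\in\mathcal B_R$ by $t=t_0+t'/(f_0k^2)$ and $x=x_0+x'/k$. As functions of these variables, set
\[
U=ke^{r_0}u,\qquad\phi=\Phi-r_0,\qquad\widetilde\eta=g_0\big(\eta-\eta(t_0,x_0)\big).
\]
By the choice of $k$, the vector $\xi=(m,n)=D\phi(0)=D\widetilde\eta(0)$ satisfies $m\ge0$ and $m+|n|^2=1$.

On $\mathcal B_R$ we have $|x-x_0|\le4h^{1/3}d_0/\lambda$ by \eqref{eq:k}, and $|t-t_0|\le R/(g_0\zeta_0')\le2h^{1/3}/\zeta_0'$. Hence $d\ge d_0/2$ and $\zeta'\le2\zeta_0'$ there. Since $|\nabla^2\log d|\le4/d^2$, we obtain in the new variables
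\begin{equation}\label{eq:eta}
|D^2\widetilde\eta|\le\frac{16\lambda g_0}{d_0^2k^2}+\frac{o(1)\,g_0\zeta_0'^2}{(f_0k^2)^2}\le\Big(\frac{128}\lambda+o(1)\Big)h .
\end{equation}
Note that $3R\le6h^{1/3}r_0$. By \ref{A2} or \ref{A3}, we therefore have, for $|r-r_0|\le3R$,
\begin{equation}\label{eq:slow}
|\ell(r)-h|+|\sigma(r)-\sigma(r_0)|\le\big(Ch^{1/3}+o(1)\big)h,\qquad0\le\sigma(r_0)\le3h .
\end{equation}
In particular $g(r)/g_0=1+O(h^{1/3})$ in this range. Now $\phi$ is a function of $\widetilde\eta$, with derivative $g(r_0+\phi)/g_0$. So \eqref{eq:eta} and \eqref{eq:slow} give $|\phi|\le2R$ and
\[
D^2\phi=\sigma(r_0+\phi)\,D\phi\otimes D\phi+\frac{g(r_0+\phi)}{g_0}D^2\widetilde\eta=\sigma(r_0)\,\xi\otimes\xi+O\big(\lambda^{-1}+h^{1/3}+o(1)\big)h,
\]
with absolute constants. We choose $\lambda$, $p_0$ and $r_*$ so that $h\le h_1$, so that \eqref{eq:w1} holds with $\sigma=\sigma(r_0)$, and so that $\widetilde F=F(e^{-r_0}\,\cdot\,)/f_0$ satisfies the assumptions of Lemma~\ref{lem:contact}. The last requirement can be met by \eqref{eq:slow}.

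On $\mathcal B_R$ we have $\Phi\ge r_0-2R>r_*$, which forces $t>s\ge t_1$. Thus $U$ is defined in $\mathcal B_R$. It solves \eqref{eq:free} there with the coefficient $\widetilde F$, and $|\nabla U|\le e^{-\phi}$ with equality at the origin.

\emph{Step 3: condition \eqref{eq:w2}.} If $\theta=0$ or $f_0\ge20\nu$, then
\[
\frac{\sigma(r_0)}h\ge\frac1\gamma+\frac{20}{21}\theta-o(1)\ge\frac57-o(1)\ge\frac23.
\]
Suppose that $\theta>0$ and $f_0<20\nu$. Then $\zeta'=M$. Since $\eta(t_0,x_0)>0$, we have $d_0^\lambda\ge e^{-M(t_2-t_1)}$. Consequently
\[
|n|^2\le\frac{f_0g_0|\nabla\eta|_0^2}M\le C'r_0f(r_0)^{1-\theta},
\]
where $C'$ does not depend on $\nu$, on $s$ or on the contact point. Now $rf(r)^{1-\theta}\to0$, because $\gamma(1-\theta)=1+\gamma/4>1$. Also $f_0<20\nu$ forces $r_0\to\infty$ as $\nu\to0$. Hence $|n|^2\le1/10$, provided $\nu$ was chosen small enough.

So $\phi$ is a $(\delta,h)$-weight, and Lemma~\ref{lem:contact} gives a contradiction. This proves \eqref{eq:claim}.
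\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bu}, cases (i) and (ii)]
Extend $u$ by zero for $t>T$. It remains a weak solution, and $\nabla u$ is continuous by \ref{R1}. Fix $x_0\in\mathcal O$. Let $t^*\in[0,T]$ be the least number such that $u$ vanishes in a neighborhood of $(t^*,\infty)\times\{x_0\}$.

Suppose that $t^*>0$. Then $\nabla u(t^*,x_0)=0$, so $|\nabla u|\le e^{-2r_*}$ on $[t^*-\varepsilon,t^*+\varepsilon]\times\overline{B_\varepsilon(x_0)}$ for some $\varepsilon>0$. Choose $\rho<\varepsilon$ such that $u=0$ on $[t^*+\varepsilon,\infty)\times B_\rho(x_0)$. The function $\rho^{-1}u(\rho^2t,x_0+\rho x)$ solves the same equation, with the same bound on its gradient. Proposition~\ref{ppt:small} shows that $u=0$ on $(t^*-\varepsilon,\infty)\times B_\rho(x_0)$, a contradiction. Hence $t^*=0$ for every $x_0$, and $u(0)=0$ by continuity in $L^2$.
\end{proof}

\subsection{The one-dimensional $p$-Laplacian}

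\begin{proof}[Proof of Theorem~\ref{thm:bu}, case (iii)]
Extend $u$ by zero for $t>T$. It is continuous for $t>0$. If $u\ne0$, we may assume that $u(t_0)>0$ on an interval $[a,b]\subset\mathcal O$, with $0<t_0<T$. Fix an open interval $J\Subset(a,b)$. We use the comparison principle \cite{DB} and the solutions
\begin{equation}\label{eq:wait}
c_p\operatorname{dist}(x,I)^{p/(p-2)}(\bar t-t)^{-1/(p-2)}\qquad(t<\bar t),
\end{equation}
where $I$ is an interval and $c_p>0$ is a suitable constant. Two facts follow in $[t_0,\infty)\times[a,b]$.
\begin{itemize}
\item If $u(t)\ge0$ on $[x-2\rho,x+2\rho]$, then $u\ge0$ on $[t,t+c\rho^p]\times[x-\rho,x+\rho]$. This follows from \eqref{eq:wait}, with $c$ depending on $p$ and $\sup|u|$.
\item In a rectangle where $u\ge0$, an interior point $x$ at which $u$ is positive at some time remains so at later times. This follows by comparison with a small Barenblatt solution.
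\end{itemize}
The same holds for $-u$.

\emph{Step 1: the number of sign changes of $u(t)$ in $J$ is bounded for $t\in[t_0,T]$.} Consider a component of $\{u<0\}$ in $[t_0,t]\times[a,b]$ which meets $\{t\}\times J$. It does not meet the bottom side. Compare $-u$ on this component with \eqref{eq:wait}, for $I=J$ and $\bar t=T+1$. We see that the component contains a lateral point where $|u|\ge c_1$, with $c_1>0$ fixed. By uniform continuity, the number of such components is bounded independently of $t$.

Now let $x_1<x_2<x_3$, with $u(t,x_2)>0$ and $u(t,x_1),u(t,x_3)<0$. By the maximum principle, $(t,x_2)$ is joined to the parabolic boundary within $\{u>0\}$. So $(t,x_1)$ and $(t,x_3)$ lie in different components, and the assertion follows.

\emph{Step 2: if $u(t^*)=0$ on an open interval $I\subset J$ and $t^*>t_0$, then $u$ vanishes on each compact interval $I'\subset I$ shortly before $t^*$.} By Step 1, there are times $t_j\uparrow t^*$ along which the points of sign change converge to a finite set. Let $x\in I$ lie outside this set. By the first fact, $u$ has one sign on some rectangle $[t_j,t^*]\times[x-\rho,x+\rho]$. By the second fact, it vanishes there. Choose such a point on each side of $I'$. Between these two points, $u$ solves the homogeneous Dirichlet problem shortly before $t^*$.

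For that problem, $e=\int u^2$ and $E=\int|\partial_xu|^p$ satisfy $e'=-2E$ and $E'=-p\int|\partial_tu|^2\le-pE^2/e$. So $E/e^{p/2}$ is nonincreasing, and $e'\ge-Ce^{p/2}$. As $p>2$, a positive $e$ cannot reach zero in finite time. Hence $e=0$.

\emph{Step 3.} Write $J=(\alpha,\beta)$ and fix $J'=[\alpha',\beta']\subset J$ with $\alpha'<\beta'$. Let $t^*>t_0$ be the least time such that $u=0$ on $[t^*,T]\times J'$. For $t\in[t^*,T]$ put
\[
X(t)=\sup\{x\in[\beta',\beta]:\ u(t)=0\text{ on }[\beta',x]\}.
\]
If $X(t)<\beta$, then $u(t)$ has one sign near $X(t)$, by Step 1. The two facts give $X(t')\le X(t)$ for $t'$ slightly larger than $t$. Step 2 gives $\liminf_{t'\uparrow t}X(t')\ge X(t)$. Hence $X$ is nonincreasing, and $X(t^*)\ge X(T)=\beta$. The same argument applies on the left, so $u(t^*)=0$ on $J$. Step 2 now contradicts the minimality of $t^*$.
\end{proof}

\begin{remark}\label{rem:fast}
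For $1<p<2$ and $\Omega\setminus\overline\omega\ne\emptyset$, a standard local estimate shows that large data need a large time. The statement of \cite[Corollary 1.2]{CL} must be restricted accordingly. Indeed, let $0\le\chi\in C_c^\infty(\Omega\setminus\overline\omega)$ be nonzero and let $j=2p/(2-p)$. Testing with $y\chi^j$ gives
\[
\frac d{dt}\int y^2\chi^j+\int|\nabla y|^p\chi^j\le C\Big(\int y^2\chi^j\Big)^{p/2}.
\]
For a constant datum $y^0=\Lambda\ge1$, testing with $\chi^j$ then gives $|\int(y(T)-\Lambda)\chi^j|\le C_T\Lambda^{2(p-1)/p}=o(\Lambda)$, uniformly in the control. Together with Corollary~\ref{coro:p}, this shows the following when $N=1$ or $p<p_0(N)$: all data are null controllable in all times for the parabolic $p$-Laplacian if and only if $p=2$.
\end{remark}

\section{Conclusion and perspectives}

For bounded coefficients satisfying \ref{A1} and \ref{A2}, the integral $\mathcal I(F)$ decides the null controllability of small data, in every dimension and from every non-dense open set. Beyond the threshold, controllability is replaced by local backward uniqueness.

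We have not treated the $p$-Laplacian with $N\ge2$ and $p\ge p_0(N)$. The restriction comes from Lemma~\ref{lem:contact}, where $p-2$ is the small parameter. The one-dimensional result suggests that it can be removed. It would also be interesting to know whether the same integral governs fluids whose viscosity vanishes at rest, where the pressure acts at a distance.

\end{document}
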